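# Rigidity of Pareto Fronts in Quadratic Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an unconstrained quadratic multiobjective optimization problem is determined by its Pareto front. We consider problems with $m$ possibly nonconvex objectives and $n$ variables that have a strictly convex weighted sum. Suppose that a second quadratic problem, in any number of variables, has the same optimal weighted sum values near a weight of this kind. We call the first problem rigid if the second one always equals it, up to an affine change of variables and the addition of quadratic forms in separate variables. We prove that almost all problems are rigid if and only if $m=2$, $n=1$, or $m\geqq\max\{4,\rho(\lceil n/2\rceil)+2\}$, where $\rho$ is the Radon–Hurwitz number. In all other cases, there is an open set of strictly convex problems, each sharing its entire Pareto front with a strictly convex problem that does not contain it. For $m\geqq4$, almost every problem that is not convexlike is rigid. Finally, for all $m$ and $n$, the optimal weighted sum values determine almost every problem among those with $n$ variables, and hence also its unsupported nondominated points.

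## 1 Introduction

A multiobjective optimization problem is usually presented to a decision maker through its Pareto front, and the front is often computed by minimizing weighted sums of the objectives. Both steps appear to lose information. The front lies in a space whose dimension is the number of objectives, however many variables there are. Weighted sums reach only the supported part of the front.

We determine how much is lost for problems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\big(x^\top\Gamma^ix+2(\beta^i)^\top x+\alpha_i\big)_{i=1,\dots,m}\tag{QMOP}$$

with real symmetric matrices $\Gamma^i$. Eichfelder, Kugelmann, and Yıldırım [8] study when weighted sums are adequate for (QMOP). They reach every efficient solution if the problem is convexlike, that is, if its upper image $f(\mathbb R^n)+\mathbb R^m_\geqq$ is convex. This always holds for $m=2$ [9] and can fail for $m\geqq3$ [13]. It is also proposed in [8] to construct test instances with prescribed scalarization behavior. This raises an inverse question: if the optimal values of the weighted sums are prescribed, what freedom remains in the problem and in its unsupported solutions?

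We answer this question for generic problems with a strictly convex weighted sum. Suitable quadratic forms in new variables can always be added without changing the optimal values. We call a problem rigid if this and affine changes of variables are the only freedom, even when the values are prescribed only on a small open set of weights. No bound is imposed on the number of variables of the competing problem. Our main result, Theorem 5.5, states that almost all problems are rigid exactly when

$$m=2,\qquad\text{or}\qquad n=1,\qquad\text{or}\qquad m\geqq\max\big\{4,\ \rho(\lceil n/2\rceil)+2\big\}.\tag{1}$$

Here $\rho(k)=8a+2^b$ for $k=2^{4a+b}c$ with $c$ odd and $0\leqq b\leqq3$. For $m\geqq4$, exceptions occur only if $n\equiv0$ or $7\pmod 8$. With four objectives, for instance, generic rigidity holds for $n=6$ and $n=9$ and fails for $n=7$ and $n=8$. Moreover, for $m\geqq4$ and every $n$, almost every problem with an unsupported efficient solution is rigid.

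Earlier work in optimization mostly treats the forward direction. It describes fronts of convex quadratic problems and builds benchmarks from them [3, 22, 23], or computes fronts by elimination [21]. The inverse problem in [12] uses data in the decision space, which is unknown here.

The closest results come from other fields. The optimal value of a weighted sum is a Schur complement of a linear matrix pencil. Representations of this type and their description by positive kernels are studied in [2, 4, 16]. For $m=2$, rigidity is a form of the classical uniqueness of minimal realizations [15]. For $m=3$, our criterion is a real homogeneous counterpart of Knese's criteria for uniqueness of sums of squares decompositions on the bidisk [17, 18]. Uniqueness with a fixed number of variables is related to Dixon's construction of determinantal representations [6, 19]. The connection between real symmetric pencils and $\rho$ is known from the work of Friedland, Robbin, and Sylvester [11] on eigenvalue crossings, and we borrow their topological idea. To our knowledge, the rigidity results for $m\geqq4$ and the classification (1) are new.

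Section 2 fixes notation and lists the classical results that we use. Section 3 gives a criterion for rigidity, with versions for finite data, inexact data, and linear constraints. Section 4 treats two and three objectives. Section 5 treats four or more and completes the classification. Section 6 recovers the unsupported nondominated points, and Section 7 concludes.

## 2 Preliminaries

Throughout, $m\geqq2$ and $n\geqq1$. As in [8], $\Delta$ is the standard simplex in $\mathbb R^m$ and $\Delta_+$ is its relative interior. For $\omega\in\mathbb R^m$ we write $\Gamma_\omega=\sum_i\omega_i\Gamma^i$, and likewise for other data. We set

$$\Lambda_+:=\{\omega\in\Delta\mid\Gamma_\omega\succ0\},\qquad E:=\Big\{u\in\mathbb R^m\ \Big|\ \sum_iu_i=0\Big\}.$$

Let $\mathcal Q_{m,n}$ be the set of quadratic maps $f:\mathbb R^n\to\mathbb R^m$ with $\Lambda_+\neq\emptyset$. It is open in the space of coefficients, and "almost all" refers to Lebesgue measure. An element of $\Lambda_+\cap\Delta_+$ is called a *base weight*. A form is a homogeneous polynomial.

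The *value function* of $f$ is $\psi_f(\omega):=\inf_x\omega^\top f(x)$. It is concave and upper semicontinuous. It is finite exactly when $\Gamma_\omega\succeq0$ and $\beta_\omega\in\operatorname{Im}(\Gamma_\omega)$; see [8, Lemma 3.1]. Put

$$F^i:=\begin{pmatrix}\alpha_i&(\beta^i)^\top\\ \beta^i&\Gamma^i\end{pmatrix},\qquad p_f(\omega):=\det\Gamma_\omega,\qquad q_f(\omega):=\det F_\omega.$$

Where $\Gamma_\omega\succ0$, we have $\psi_f=q_f/p_f$ and $\nabla\psi_f(\omega)=f(-\Gamma_\omega^{-1}\beta_\omega)$.

**Definition 2.1.** Let $f\in\mathcal Q_{m,n}$, and let $g:\mathbb R^N\to\mathbb R^m$ be a quadratic map with $N$ arbitrary.

(a) The map $g$ is a *twin* of $f$ if $\psi_g=\psi_f$ on a nonempty relatively open subset of $\Lambda_+$. It is a *full twin* if $\psi_g=\psi_f$ on $\Delta$.

(b) The map $g$ *contains* $f$ if $g\circ\Phi=f$ for some affine map $\Phi$.

(c) The map $g$ *splits off* $f$ if $N\geqq n$ and $g(\Phi(x,y))=f(x)+h(y)$ for an affine bijection $\Phi:\mathbb R^n\times\mathbb R^{N-n}\to\mathbb R^N$ and a vector $h$ of quadratic forms.

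(d) The map $f$ is *rigid* if every twin of $f$ splits off $f$.

For $f\in\mathcal Q_{m,n}$, the sets $\{x\mid f(x)\leqq y\}$ are compact. Hence the upper image equals the Pareto front plus $\mathbb R^m_\geqq$. The upper image is also closed [8, Proposition 3.18]. Therefore, if $f\in\mathcal Q_{m,n}$ and $g\in\mathcal Q_{m,N}$ have the same Pareto front, they are full twins. If both are convexlike, the converse holds by separation.

We denote the quadratic and linear coefficients of $g$ by $C^i$ and $b^i$.

**Lemma 2.2.** *Let $\psi_g$ be finite on a neighborhood in $\Delta$ of $\bar\omega\in\Delta_+$. Then $g$ is invariant under translations by $\ker C_{\bar\omega}$.*

*Proof.* Let $z\in\ker C_{\bar\omega}$ and let $u\in E$ be small. From $C_{\bar\omega\pm u}\succeq0$ we get $z^\top C_uz=0$, and hence $C_{\bar\omega+u}z=0$. The image condition gives $b_{\bar\omega+u}^\top z=0$. The weights $\bar\omega+u$ span $\mathbb R^m$, so $C^iz=0$ and $(b^i)^\top z=0$ for all $i$. □

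The variables in $\ker C_{\bar\omega}$ can be included in $y$ in Definition 2.1(c), so we discard them. An affine change of variables then gives $C_{\bar\omega}=I$ and $b_{\bar\omega}=0$. We call this the *normal form at $\bar\omega$*. For $f$, we use the substitution $x\mapsto\Gamma_{\bar\omega}^{-1/2}x-\Gamma_{\bar\omega}^{-1}\beta_{\bar\omega}$.

In normal form, the linear map $E\ni u\mapsto(\Gamma_u,\beta_u)$ is called the *pencil* of $f$ at $\bar\omega$. For fixed original values of $\Gamma_{\bar\omega}$ and $\beta_{\bar\omega}$, normalization acts as a linear bijection on the space of all such linear maps. Fubini's theorem therefore gives the following principle.

> **(G)** If a property holds for almost all pencils, then for almost all $f\in\mathcal Q_{m,n}$ it holds at every rational base weight.

Rational base weights suffice, because the value function of any twin agrees with $\psi_f$ near one of them.

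In normal form and for small $u\in E$,

$$\psi_f(\bar\omega+u)=\alpha_{\bar\omega+u}-\sum_{j\geqq0}(-1)^j\mu_j(u),\qquad\mu_j(u):=\beta_u^\top\Gamma_u^j\beta_u,\tag{2}$$

where $\mu_j$ is a form of degree $j+2$. Our main tool is the Krylov determinant

$$K_f(u):=[\beta_u,\Gamma_u\beta_u,\dots,\Gamma_u^{n-1}\beta_u],\qquad\Theta(u):=\det K_f(u).$$

It is a form of degree $d:=n(n+1)/2$ on $E$. We can write $\Theta(u)=P(\Gamma_u,\beta_u)$ with $P(\Gamma,\beta):=\det[\beta,\Gamma\beta,\dots,\Gamma^{n-1}\beta]$. The polynomial $P$ is invariant under rotations of $\mathbb R^n$, and Vandermonde's formula gives

$$P(\operatorname{diag}(\lambda),\beta)=\prod_j\beta_j\prod_{i<j}(\lambda_j-\lambda_i).\tag{3}$$

We call $f$ *nondegenerate* if $p_f$ and $q_f$ are coprime.

**Lemma 2.3.** *At any base weight, $\Theta\not\equiv0$ if and only if $f$ is nondegenerate. In particular, almost all $f\in\mathcal Q_{m,n}$ are nondegenerate.*

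*Proof.* Write $\omega=t\bar\omega+u$ and use the normal form. Then $p_f=\det(tI+\Gamma_u)$ is monic in $t$, and $q_f/p_f=\alpha_\omega-\beta_u^\top(tI+\Gamma_u)^{-1}\beta_u$. For real $u$, this function of $t$ has only simple poles. By (3), it has $n$ poles exactly when $\Theta(u)\neq0$. Thus the resultant of $p_f$ and $q_f$ with respect to $t$ has the same real zeros as $\Theta$. This proves the equivalence, and the last assertion follows from (G). □

We use four classical results.

**Lemma 2.4.**

*(i) [5, Theorem 4.5.1] If an irreducible real polynomial takes both signs, then it divides every polynomial that vanishes on its real zero set.*

*(ii) (Bertini; see [14].) If $R$ is an irreducible complex form on $\mathbb C^s$ with $s\geqq3$, then $R\circ A$ is irreducible for all $A$ in a nonempty Zariski open set of linear maps $\mathbb C^3\to\mathbb C^s$.*

*(iii) [20] If $r\leqq\rho(k)$, then there is a linear map $\mathbb R^r\ni u\mapsto L_u\in\mathbb R^{k\times k}$ with $L_u^\top L_u=\|u\|^2I$.*

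*(iv) [1, Theorem 7.4] If the direct sum of $k$ copies of the tautological line bundle over $\mathbb{RP}^{r-1}$ is stably trivial, then $r\leqq\rho(k)$.*

## 3 A Criterion for Rigidity

In this section we fix $f\in\mathcal Q_{m,n}$ and a base weight $\bar\omega$. We consider the following condition.

> **(R)** $\Theta\not\equiv0$, and every irreducible real factor of $\Theta$ takes both signs.

### 3.1 The Splitting Theorem

Along a line of weights through $\bar\omega$, a twin is related to $f$ by an isometry. Condition (R) forces this isometry to be the same for all lines.

**Theorem 3.1.** *Assume (R). Let $g$ be a quadratic map such that $\psi_g$ is finite near $\bar\omega$ in $\Delta$ and has the same Taylor polynomial of order $2n+2$ at $\bar\omega$ as $\psi_f$. Then $g$ splits off $f$.*

*Proof.* Put both maps in normal form. By (2), they have the same constant terms and the same forms $\mu_0,\dots,\mu_{2n}$. Hence, for each $u\in E$, the families $(\Gamma_u^j\beta_u)_{j=0}^n$ and $(C_u^jb_u)_{j=0}^n$ have the same Gram matrix.

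If $\Theta(u)\neq0$, the first $n$ vectors of the first family are a basis of $\mathbb R^n$. So there is a linear isometry $T(u):\mathbb R^n\to\mathbb R^N$ that maps the first family to the second. It satisfies

$$T(u)\beta_u=b_u,\qquad T(u)\Gamma_u=C_uT(u),\qquad T(u)=\frac{K_g(u)\operatorname{adj}K_f(u)}{\Theta(u)}.\tag{4}$$

Every entry of $T$ is thus a rational function, homogeneous of degree zero, whose denominator divides $\Theta$.

Write such an entry in lowest terms as $R_1/R_2$. Since $T(u)$ is an isometry, $|R_1|\leqq|R_2|$ holds where $\Theta\neq0$, and by continuity on all of $E$. Suppose that $R_2$ has an irreducible factor $R$. Then $R_1$ vanishes on the real zeros of $R$. By (R) and Lemma 2.4(i), $R$ divides $R_1$, a contradiction. Hence $R_2$ is constant, and so is $R_1$ by homogeneity.

Thus $T$ is a constant isometry, and $T\beta_u=b_u$ and $T\Gamma_u=C_uT$ hold for all $u\in E$. For $y\perp\operatorname{Im}(T)$ we obtain

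$$(\bar\omega+u)^\top g(Tx+y)=(\bar\omega+u)^\top f(x)+y^\top(I+C_u)y.$$

The vectors $\bar\omega+u$ span $\mathbb R^m$, which proves the assertion. □

**Example 3.2.** If all $\Gamma^i$ are diagonal, then (3) shows that $\Theta$ is a product of real linear forms at every base weight. So every nondegenerate separable problem in $\mathcal Q_{m,n}$ is rigid.

### 3.2 Finite Data, Inexact Data, and Linear Constraints

Finitely many weighted sums suffice, although the number of variables of $g$ is unrestricted.

**Corollary 3.3.** *Assume (R). Every neighborhood of $\bar\omega$ in $\Delta$ contains a set $W$ of at most $m+(2n+3)\binom{2n+m}{m-2}$ weights such that every quadratic map $g$ with $\psi_g=\psi_f$ on $W$ splits off $f$.*

*Proof.* Choose a small $(m-1)$-simplex $\Sigma\subseteq\Lambda_+$ with $\bar\omega$ in its relative interior. Choose a set $\mathcal U\subseteq E$ of $\binom{2n+m}{m-2}$ points on which no nonzero form of degree $2n+2$ vanishes. The same is then true for forms of lower degree. Let $s_1,\dots,s_{2n+3}$ be distinct nonzero numbers such that all points $\bar\omega+s_ju$ with $u\in\mathcal U$ lie in the relative interior of $\Sigma$. Let $W$ consist of these points and the vertices of $\Sigma$.

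If $\psi_g=\psi_f$ on $W$, then $\psi_g$ is finite on $\Sigma$ by concavity. In normal form, $C_\omega\succ0$ on the relative interior of $\Sigma$. Fix $u\in\mathcal U$. By the spectral theorem,

$$(\psi_f-\psi_g)(\bar\omega+su)=l(s)+\int\frac{s^2}{1+s\lambda}\,d(\nu_g-\nu_f)(\lambda),$$

where $l$ is affine and $\nu_f,\nu_g$ are nonnegative measures on the spectra of $\Gamma_u$ and $C_u$.

The second divided difference of $s^2/(1+s\lambda)$ at $s_1,s_2,s_j$ equals $[(1+s_1\lambda)(1+s_2\lambda)(1+s_j\lambda)]^{-1}$. Taking linear combinations over $j=3,\dots,2n+3$ gives, by partial fractions,

$$\int\frac{R(\lambda)}{\prod_{j=1}^{2n+3}(1+s_j\lambda)}\,d(\nu_g-\nu_f)(\lambda)=0\qquad\text{whenever }\deg R\leqq2n.$$

The denominator is positive on both spectra. Taking for $R$ the square of the characteristic polynomial of $\Gamma_u$ shows that $\nu_g$ is supported on the spectrum of $\Gamma_u$. Interpolation then gives $\nu_g=\nu_f$, and so $l=0$.

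The homogeneous Taylor terms of $\psi_f$ and $\psi_g$ therefore agree on $\mathcal U$. Those of degree at most $2n+2$ agree identically, and Theorem 3.1 applies. □

Rigidity is also stable, with a constant that does not depend on $N$.

**Proposition 3.4.** *Assume (R), and assume that $m=2$ or that $\Theta$ is square-free. Fix a basis of $E$ and $\delta>0$ with $B:=\{\bar\omega+u\mid u\in E,\ \|u\|\leqq\delta\}\subseteq\Delta$. Then there is a constant $c$ with the following property. Let $g$ be a quadratic map in any number of variables such that $\psi_g$ is finite on $B$. Suppose that the Taylor coefficients of $\psi_g$ and $\psi_f$ at $\bar\omega$ up to order $2n+2$ differ by at most $\varepsilon\leqq1$. Then there is an affine map $\Phi$ such that all coefficients of $g\circ\Phi-f$ have absolute value at most $c\sqrt\varepsilon$.*

*Proof.* Use normal forms. The estimates below are in the Frobenius norm, uniform over unit vectors $u\in E$, and independent of $g$. The matrix $Z:=K_g\operatorname{adj}K_f$ has forms of degree $d$ as entries and satisfies $Z^\top Z=\Theta^2I+O(\varepsilon)$.

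By the assumptions and Lemma 2.4(i), a form of degree $d$ that vanishes on the real zeros of $\Theta$ is a multiple of $\Theta$. Since these forms constitute a finite-dimensional space, there are a constant $c'$ and a finite set $S$ of unit zeros of $\Theta$ such that

$$\operatorname{dist}(R,\mathbb R\Theta)^2\leqq c'\sum_{u\in S}R(u)^2$$

for all forms $R$ of degree $d$. Summing over the entries of $Z$ gives a constant matrix $T$ with $Z=\Theta T+O(\sqrt\varepsilon)$. In particular, $T^\top T=I+O(\sqrt\varepsilon)$.

Let $\chi$ be the characteristic polynomial of $\Gamma_u$, let $M$ be its companion matrix, and put $r:=\chi(C_u)b_u$. Then $\Gamma_uK_f=K_fM$ and $C_uK_g=K_gM+r(e^n)^\top$, where $e^n$ is the last unit vector. Since $\chi(\Gamma_u)\beta_u=0$, comparison of the forms $\mu_0,\dots,\mu_{2n}$ gives $\|r\|^2=O(\varepsilon)$. Hence

$$Z\beta_u=\Theta b_u,\qquad C_uZ-Z\Gamma_u=r(e^n)^\top\operatorname{adj}K_f=O(\sqrt\varepsilon).$$

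The operator norm of $C_u$ is at most $1/\delta$, because $I\pm\delta C_u\succeq0$. Evaluating on a fixed basis of $E$ on which $\Theta\neq0$, we obtain $b_u=T\beta_u+O(\sqrt\varepsilon)$ and $C_uT=T\Gamma_u+O(\sqrt\varepsilon)$. The constant terms differ by $O(\varepsilon)$, so $\Phi=T$ has the required property. □

Allowing the competing problem to have linear constraints gives nothing new.

**Proposition 3.5.** *Let $X\subseteq\mathbb R^N$ be a polyhedron and let $g$ be quadratic. Suppose that $\inf_{z\in X}\omega^\top g(z)=\psi_f(\omega)$ on a nonempty relatively open set $O\subseteq\Lambda_+$. Then the restriction of $g$ to the affine hull of some face of $X$ is a twin of $f$.*

*Proof.* For $\omega\in O$ the infimum is attained, by the Frank–Wolfe theorem [10]. A minimizer lies in the relative interior of a face. On the affine hull of that face, it is a local and hence a global minimizer of the quadratic function $\omega^\top g$. For each face, the weights at which the infimum over its affine hull equals $\psi_f$ form a semialgebraic set. These finitely many sets cover $O$, so one of them contains a nonempty open subset of $O$. □

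## 4 Two and Three Objectives

**Proposition 4.1.** *If $m=2$ or $n=1$, then every nondegenerate $f\in\mathcal Q_{m,n}$ is rigid.*

*Proof.* At every base weight, $\Theta$ is a nonzero multiple of a power of a linear form. So (R) holds, and Theorem 3.1 applies. □

For $m=3$, the form $\Theta$ is binary, and (R) says that it is a nonzero product of real linear forms. We show that (R) is then also necessary. The construction is an elementary transformation of the kind used for determinantal representations in [24].

**Theorem 4.2.** *Let $f\in\mathcal Q_{3,n}$ be nondegenerate and let $\bar\omega$ be a base weight. Then $f$ is rigid if and only if all roots of $\Theta$ are real. If some root is not real, then $f$ has a full twin in $2n$ variables that has the same set $\Lambda_+$ and does not contain $f$.*

*Proof.* Use the normal form. Suppose that $\Theta(\zeta)=0$, where $\zeta\in E\otimes\mathbb C$ is not a complex multiple of a real vector. Let $\ell$ be a complex linear form with kernel $\mathbb C\zeta$. It has no zero on $E\setminus\{0\}$.

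The columns of $K_f(\zeta)$ span a proper subspace $V\subsetneq\mathbb C^n$. This subspace contains $\beta_\zeta$ and is invariant under $\Gamma_\zeta$. Let $\Pi\neq0$ be the Hermitian projection onto $V^\perp$, and put $\Pi':=I-\Pi$. The linear maps $u\mapsto\Pi\beta_u$ and $u\mapsto\Pi\Gamma_u\Pi'$ vanish at $\zeta$. Hence

$$\Pi\beta_u=\ell(u)w,\qquad\Pi\Gamma_u\Pi'=\ell(u)M$$

for a constant vector $w$ and a constant matrix $M$. For $u\in E\setminus\{0\}$, the matrix $T(u):=\Pi'+\big(\overline{\ell(u)}/\ell(u)\big)\Pi$ is unitary. The expressions

$$\begin{aligned}b_u&:=T(u)\beta_u=\Pi'\beta_u+\overline{\ell(u)}\,w,\\ C_u&:=T(u)\Gamma_uT(u)^*=\Pi'\Gamma_u\Pi'+\Pi\Gamma_u\Pi+\overline{\ell(u)}M+\ell(u)M^*\end{aligned}$$

are real-linear in $u$. We may therefore define a quadratic map $g$ on $\mathbb C^n=\mathbb R^{2n}$ by

$$(\bar\omega+u)^\top g(z):=z^*(I+C_u)z+2\operatorname{Re}(b_u^*z)+\alpha_{\bar\omega+u},\qquad u\in E.$$

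For $z=T(u)(x+\mathrm iy)$, the right-hand side equals $(\bar\omega+u)^\top f(x)+y^\top(I+\Gamma_u)y$. This also holds for $u=0$ with $T(0):=I$. So $g$ is a full twin with the same set $\Lambda_+$.

Suppose that $g\circ\Phi=f$ with $\Phi$ affine. For small $u$, the map $\Phi$ sends the minimizer $x(u):=-(I+\Gamma_u)^{-1}\beta_u$ to the unique minimizer $T(u)x(u)$ of $(\bar\omega+u)^\top g$. In particular, $\Phi(0)=0$. If $\Theta(u)\neq0$, then the vectors $x(su)$ with small $s\neq0$ span $\mathbb R^n$, and $T(su)=T(u)$. Thus $\Phi=T(u)$ on $\mathbb R^n$ whenever $\Theta(u)\neq0$. This is impossible, since $\overline\ell/\ell$ is not constant on this dense set.

Conversely, suppose that all roots of $\Theta$ are real. By Theorem 3.1, every full twin contains $f$. By the first part and Lemma 2.3, (R) then holds at every base weight. So Theorem 3.1 applies to every twin. □

**Example 4.3.** Let $m=3$, and let $u_1,u_2$ be coordinates on $E$. For $n=2$, the pencil

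$$\Gamma_u=\begin{pmatrix}-2u_2&u_1\\u_1&0\end{pmatrix},\qquad\beta_u=\begin{pmatrix}u_1\\u_2\end{pmatrix}$$

has $\Theta=u_1(u_1^2+u_2^2)$. For $n>2$, append the diagonal entries $2u_1,\dots,(n-1)u_1$ to $\Gamma_u$ and the entries $u_1,\dots,u_1$ to $\beta_u$. Then $\Theta(1,0)\neq0$ by (3). Also $\Theta(1,\mathrm i)=0$, because the first two rows of $K_f(1,\mathrm i)$ are linearly dependent.

Multiplying $\Gamma_u$ by a small positive number makes all objectives strictly convex and does not move the roots. A nonreal root persists under small perturbations. So for every $n\geqq2$, Theorem 4.2 gives a nonempty open set of strictly convex problems, each with a strictly convex full twin that does not contain it.

## 5 Four or More Objectives

### 5.1 Irreducibility, Convexlikeness, and Real Zeros

For $m\geqq4$ and generic data, one nonzero real zero of $\Theta$ already implies (R). This follows from the next two lemmas.

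**Lemma 5.1.** *If $m\geqq4$, then $\Theta$ is irreducible for almost all pencils.*

*Proof.* The case $n=1$ is clear, so let $n\geqq2$. We first show that $P$ is irreducible over $\mathbb C$. Suppose that $P=P_1P_2$ with nonconstant factors. Like $P$, both factors are homogeneous in $\Gamma$ and in $\beta$ separately. The connected group $SO(n)$ fixes $P$, so it maps each irreducible factor, and hence each $P_i$, to a scalar multiple of itself.

On diagonal matrices, $P_1$ and $P_2$ restrict, up to constants, to products of complementary nonempty sets of the linear factors in (3). Up to signs, $SO(n)$ contains all permutations of the coordinates. These act transitively on the factors $\beta_j$ and on the factors $\pm(\lambda_j-\lambda_i)$. So one factor, say $P_1$, restricts to $c\prod_j\beta_j$. Then $P_1$ has degree zero in $\Gamma$ and equals $c\prod_j\beta_j$ identically. Its zero set is not invariant under rotations, a contradiction.

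By Lemma 2.4(ii), the restriction of $\Theta$ to a fixed three-dimensional subspace of $E$ is irreducible for almost all real pencils. The form $\Theta$ is then irreducible as well. □

**Lemma 5.2.** *Let $m\geqq3$. For almost all pencils, either $\Theta$ takes both signs or it has no zero on $E\setminus\{0\}$.*

*Proof.* The remaining pencils form a semialgebraic set, so it suffices to show that this set has empty interior. Let $\Theta(u)=0$ with $u\neq0$, and let $v\in E$ be independent of $u$. The values of the pencil at $u$ and at $v$ can be perturbed independently.

By (3), $\beta_u$ has a zero coordinate in a suitable orthonormal eigenbasis of $\Gamma_u$; if an eigenvalue is repeated, rotate within its eigenspace. After an arbitrarily small perturbation, the eigenvalues are distinct and exactly one coordinate of $\beta_u$ is zero. By (3), $P$ then vanishes at $(\Gamma_u,\beta_u)$, while its gradient with respect to $\beta$ does not. An arbitrarily small change of $\beta_v$ now makes the derivative of $\Theta$ at $u$ in direction $v$ nonzero. The resulting form takes both signs. □

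The absence of real zeros has one consequence for optimization and one for the dimensions. The first is in the spirit of the convexity criteria in [7]. The second adapts the topological argument of [11] to the Krylov basis.

**Lemma 5.3.** *Let $f\in\mathcal Q_{m,n}$, and suppose that $\Theta$ has no zero on $E\setminus\{0\}$ at some base weight. Then*

*(i) $f$ is convexlike;*

*(ii) $m\leqq\rho(\lceil n/2\rceil)+1$.*

*Proof.* We use the normal form and first prove (i). Suppose that $\psi_f$ is finite at $\omega=\bar\omega+u\in\Delta\setminus\Lambda_+$. Then $u\neq0$, and there is $v\neq0$ with $\Gamma_uv=-v$ and $\beta_u^\top v=0$. This gives $v^\top K_f(u)=0$, a contradiction. So $\psi_f=-\infty$ on $\Delta\setminus\Lambda_+$.

Let $y$ belong to the convex hull of the upper image. The upper semicontinuous function $\psi_f(\omega)-\omega^\top y$ is nonpositive on $\Delta$ and attains its maximum at some $\omega^*\in\Lambda_+$. Its gradient there is $f(x^*)-y$, where $x^*$ minimizes $(\omega^*)^\top f$. Optimality in the direction of the $i$-th vertex of $\Delta$ yields

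$$f_i(x^*)-y_i\leqq(\omega^*)^\top(f(x^*)-y)\leqq0.$$

Hence $y$ belongs to the upper image.

For (ii), each column of $K_f(u)$ spans a line bundle over the projective space of $E$, which is $\mathbb{RP}^{m-2}$. This bundle is trivial if the column has even degree. It is isomorphic to the tautological bundle if the column has odd degree. There are $\lceil n/2\rceil$ columns of odd degree. The direct sum of all $n$ bundles is trivial, since $K_f(u)$ is invertible for $u\neq0$. Now apply Lemma 2.4(iv). □

### 5.2 The Exceptional Dimensions

We show that the bound in Lemma 5.3(ii) is exact for rigidity. The proof constructs one problem with a very large twin, and then shows that the twin can follow every small perturbation of the problem.

**Proposition 5.4.** *Let $3\leqq m\leqq\rho(\lceil n/2\rceil)+1$. There is a nonempty open set of maps $f\in\mathcal Q_{m,n}$ with strictly convex objectives such that each of them has a full twin with the following properties: it has strictly convex objectives, it has $\binom{n+m-1}{n}-1$ variables, and it does not contain $f$.*

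*Proof.* Choose affinely independent vectors $u^1,\dots,u^m\in\mathbb R^{m-1}$ of norm less than $1/2$. In this proof, we identify $\omega\in\mathbb R^m$ with $(t,u):=\sum_i\omega_i(1,u^i)$. Define forms $D_j$ of degree $j$ by

$$D_{-1}:=0,\qquad D_0:=1,\qquad D_{j+1}:=tD_j-\|u\|^2D_{j-1}.\tag{5}$$

Then $D_j$ is the determinant of the tridiagonal $j\times j$ matrix with diagonal entries $t$ and off-diagonal entries $\|u\|$.

*Step 1: a problem in $n$ variables.* Let $J$ be the adjacency matrix of the path with vertices $0,\dots,n$. This path has $k:=\lceil n/2\rceil$ odd vertices. Take $L_u$ from Lemma 2.4(iii) with $r=m-1$. Let $O_u$ act as the identity on the even coordinates of $\mathbb R^{n+1}$ and as $L_u$ on the odd ones.

Since $J$ joins only vertices of opposite parity, $tI+O_uJO_u^\top$ is linear in $(t,u)$. Let $f^0$ be the quadratic map whose matrix $F_\omega$ is this matrix. Its objectives are strictly convex, because $O_uJO_u^\top$ has norm at most $2\|u\|$. For $u\neq0$, the orthogonal matrix $O_{u/\|u\|}$ fixes the unit vector $e^0$ and conjugates $tI+\|u\|J$ to $F_\omega$. Therefore

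$$p_{f^0}=D_n,\qquad q_{f^0}=D_{n+1}.$$

*Step 2: a large pencil.* Let $\mathcal H:=\bigoplus_{j=0}^n\operatorname{Sym}^j(\mathbb R^{m-1})$ be the space of symmetric tensors of order at most $n$, with the Euclidean inner product. Its dimension is $\binom{n+m-1}{n}$. Write $\mathbf 1$ for the unit tensor of order zero.

Let $S_u$ be contraction with $u$, where $S_u\mathbf 1=0$. Then $\|S_u\|\leqq\|u\|$, and for $1\leqq j\leqq n$,

$$S_uu^{\otimes j}=\|u\|^2u^{\otimes(j-1)},\qquad S_u^\top u^{\otimes(j-1)}=u^{\otimes j},\qquad S_u^\top u^{\otimes n}=0.$$

Put

$$G_\omega:=tI+S_u+S_u^\top,\qquad v(\omega):=\sum_{j=0}^n(-1)^jD_{n-j}\,u^{\otimes j}.$$

The coefficient matrices $G^1,\dots,G^m$ are positive definite, and (5) gives

$$G_\omega v(\omega)=D_{n+1}\mathbf 1.\tag{6}$$

In the monomial basis of $\mathcal H$, the coordinates of $v$ are nonzero multiples of $D_{n-|\gamma|}u^\gamma$, where $\gamma$ runs over the multi-indices with $|\gamma|\leqq n$. Each $D_j$ is monic of degree $j$ in $t$. Hence these coordinates are a basis of the space of all forms of degree $n$ in $\omega$.

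*Step 3: perturbation.* Let $f$ be close to $f^0$. The entries of $\operatorname{adj}(F_\omega)e^0$ are forms of degree $n$. So there is a unique linear map $A_f:\mathcal H\to\mathbb R^{n+1}$ with $A_fv(\omega)=\operatorname{adj}(F_\omega)e^0$, and it depends continuously on $f$. With $\pi_f:=A_f^\top e^0$ and $B_f^i:=A_f^\top F^iA_f$, we have

$$\pi_f^\top v(\omega)=p_f(\omega),\qquad(B_f)_\omega v(\omega)=q_f(\omega)\pi_f.\tag{7}$$

Since $\mathbf 1^\top v=D_n$, the first identity gives $\pi_{f^0}=\mathbf 1$. Now set

$$M^i:=G^i+B_f^i-B_{f^0}^i.$$

These matrices are positive definite for $f$ close to $f^0$. By (6) and (7), they satisfy $M_\omega v(\omega)=q_f(\omega)\pi_f$.

Define $g_i(\xi):=\xi^\top M^i\xi$ on the affine hyperplane $\{\xi\in\mathcal H\mid\pi_f^\top\xi=1\}$, which we identify with $\mathbb R^N$ for $N=\dim\mathcal H-1$. For $\omega\in\Delta$, the point $v(\omega)/p_f(\omega)$ lies in this hyperplane and satisfies the Lagrange condition for $\omega^\top g$. It is therefore the unique minimizer, and the optimal value is $q_f(\omega)/p_f(\omega)$. So $g$ is a full twin of $f$.

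If $g\circ\Phi=f$ with $\Phi$ affine, then all these minimizers lie in $\Phi(\mathbb R^n)$. But the coordinates of $v$ are linearly independent, so the minimizers affinely span the hyperplane. Its dimension exceeds $n$ because $m\geqq3$. Hence $g$ does not contain $f$. □

### 5.3 The Classification

**Theorem 5.5.** *Let $m\geqq2$ and $n\geqq1$.*

*(i) If $m=2$, $n=1$, or $m\geqq\max\{4,\rho(\lceil n/2\rceil)+2\}$, then almost all $f\in\mathcal Q_{m,n}$ are rigid.*

*(ii) In all other cases, there is a nonempty open set of maps $f\in\mathcal Q_{m,n}$ with strictly convex objectives that are not rigid. Each of them has the same Pareto front as a quadratic problem with strictly convex objectives that does not contain it.*

*(iii) If $m\geqq4$, then almost all $f\in\mathcal Q_{m,n}$ are rigid or convexlike.*

*Proof.* The cases $m=2$ and $n=1$ follow from Lemma 2.3 and Proposition 4.1.

Let $m\geqq4$. By Lemmas 5.1 and 5.2 and (G), almost all $f$ have the following property at every rational base weight: $\Theta$ is irreducible, and it takes both signs unless it has no zero on $E\setminus\{0\}$. Lemma 5.3 excludes the latter possibility if $m\geqq\rho(\lceil n/2\rceil)+2$ or if $f$ is not convexlike. In both situations, (R) holds at every rational base weight, and $f$ is rigid by Theorem 3.1. This proves (i) and (iii).

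The remaining cases are $m=3$ with $n\geqq2$, and $4\leqq m\leqq\rho(\lceil n/2\rceil)+1$. They are covered by Example 4.3 and Proposition 5.4, since strictly convex full twins have the same Pareto front. □

The proof also shows that, in case (i), Corollary 3.3 and Proposition 3.4 apply to almost all $f$ at every rational base weight.

## 6 Recovering Unsupported Nondominated Points

Two weaker forms of uniqueness hold in all dimensions, including the exceptional ones.

**Theorem 6.1.** *Let $m\geqq2$ and $n\geqq1$. Almost all $f\in\mathcal Q_{m,n}$ have the following properties.*

*(i) Every twin with at most $n$ variables equals $f$ up to an invertible affine change of variables. Up to such a change, $f$ can be computed from the Taylor polynomial of order $2n+1$ of $\psi_f$ at any rational base weight, using one polynomial square root and linear algebra.*

*(ii) Every twin, in any number of variables, attains all weakly nondominated points of $f$, whether or not they are supported. Hence the upper image of $f$ is contained in that of every twin.*

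*Proof.* We work in normal form at a rational base weight and use (G). For (i), consider the Hankel matrices

$$H:=(\mu_{i+j})_{i,j=0}^{n-1}=K_f^\top K_f,\qquad H':=(\mu_{i+j+1})_{i,j=0}^{n-1}=K_f^\top\Gamma_uK_f.$$

By (2), the Taylor polynomial determines $\alpha$, $H$, and $H'$. It also determines $\Theta$ up to sign, since $\det H=\Theta^2$. Let $\eta$ be the leading principal minor of $H$ of order $n-1$, with $\eta=1$ for $n=1$.

For $m\geqq3$, the forms $\Theta$ and $\eta$ are coprime for almost all pencils. To see this, restrict them to a fixed plane in $E$. It suffices to find one pencil for which their resultant is nonzero. Take a diagonal pencil for which the linear factors in (3) are nonzero and pairwise nonproportional on that plane. All roots of $\Theta$ are then real, and exactly one factor vanishes at each root. So the first $n-1$ columns of $K_f$ are independent there, which means that $\eta>0$.

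Let $\mathcal W$ be the space of rows $r=(r_1,\dots,r_n)$, with $r_j$ a form of degree $j$, such that $\Theta$ divides $\det H[r]$. Here $H[r]$ is $H$ with its last row replaced by $r$. The space $\mathcal W$ is obtained from $H$ by solving a linear system. We claim that

$$\mathcal W=\{w^\top K_f\mid w\in\mathbb R^n\}.\tag{8}$$

Any row of the given degrees equals $w^\top K_f$ for a rational vector $w$, homogeneous of degree zero, with $\Theta w$ polynomial. Let $k_1,\dots,k_n$ be the columns of $K_f$, and define the polynomial vector $c$ by $c^\top z=\det[k_1,\dots,k_{n-1},z]$ for all $z$. Then

$$\det H[r]=\Theta\,c^\top w,\qquad\det[k_1,\dots,k_{n-1},c]=\eta.$$

If $w$ is constant, then $r\in\mathcal W$. Conversely, let $r\in\mathcal W$. Then $k_1^\top w,\dots,k_{n-1}^\top w$ and $c^\top w$ are polynomials, so $\eta w$ is polynomial by Cramer's rule. For $m\geqq3$, coprimality shows that $w$ is polynomial and hence constant. For $m=2$, it is constant by homogeneity. This proves (8).

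Let the rows of $\tilde K$ be a basis of $\mathcal W$. By (8), $\tilde K=RK_f$ with $R$ constant and invertible. With $e^1$ the first unit vector,

$$\tilde K^{-\top}H\tilde K^{-1}=R^{-\top}R^{-1},\qquad\tilde K^{-\top}H'\tilde K^{-1}=R^{-\top}\Gamma_uR^{-1},\qquad\tilde K^{-\top}He^1=R^{-\top}\beta_u.$$

Together with $\alpha$, these are the data of $x\mapsto f(R^{-1}x)$.

A twin has the same $\alpha$, $H$, and $H'$ at a suitable rational base weight. Since $\det H\not\equiv0$, its normal form has at least $n$ variables. If the twin has at most $n$ variables, the same reconstruction applies to it and gives the same result. This proves (i).

For (ii), let $g$ be a twin in normal form, and put $x(u):=-(I+\Gamma_u)^{-1}\beta_u$ and $z(u):=-(I+C_u)^{-1}b_u$. Comparing the gradients of the value functions gives $f(x(u))=g(z(u))$ for small $u$, and hence as rational functions. The image of $g$ is closed, because $\bar\omega^\top g$ is coercive. So it contains $f(x)$ for every $x$ in the closure of

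$$\mathcal X:=\{x(u)\mid u\in E,\ \det(I+\Gamma_u)\neq0\}.$$

By Gordan's theorem, every weakly efficient solution $x$ of $f$ satisfies

$$(I+\Gamma_u)x+\beta_u=0\tag{9}$$

for some $u\in E$. If $u=0$, then $x\in\mathcal X$. For $u\neq0$, consider the system (9), and the larger system consisting of (9) and $(I+\Gamma_u)v=0$ with $v$ on the unit sphere. Both left-hand sides are submersions with respect to the pencil. By the parametric form of Sard's theorem, for almost all pencils the two solution sets are manifolds of dimensions $m-1$ and $m-2$, respectively, or empty. Thus the solutions of (9) with $I+\Gamma_u$ invertible are dense among all solutions. Every weakly efficient solution therefore lies in the closure of $\mathcal X$, which proves (ii). □

## 7 Conclusion and Outlook

We determined all pairs $(m,n)$ for which almost every quadratic problem with a strictly convex weighted sum is rigid. In these cases, a generic test instance can be altered without changing its weighted sum values only by an affine change of variables and by quadratic forms in separate variables. In all dimensions, weighted sums may fail to produce the unsupported solutions, but for almost every such problem their optimal values determine the unsupported nondominated points once $n$ is known.

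Two cases are not classified here. The first consists of degenerate problems, for which $\Theta\equiv0$. The second consists of problems in the exceptional dimensions with $m\geqq4$ for which $\Theta$ has no nonzero real zero. Proposition 5.4 gives an open set of these that are not rigid, but we do not know whether all of them fail to be rigid.
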